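# Constrained Resource Assignments: A Short Proof of the Approximation Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-constrained bipartite matching problem, one is given nonnegative weights on the edges of $K_{n,n}$, an initial perfect matching, and a budget $1\le k\le n$. The task is to find a heaviest perfect matching with at most $k$ edges outside the initial one. Berger, Gross, Harks, and Tenbusch gave a $\lfloor k/2\rfloor/k$-approximation algorithm with running time $O(kn^3)$. We prove their theorem, for the same algorithm, by one short chain of inequalities. A union bound replaces the auxiliary perfect matching on which their analysis is built. The argument also leads to a simpler weight rule with a stronger guarantee. In addition, it gives the competitive ratios of their two online models: $\lfloor k/2\rfloor/n$ for a hard budget, and $1/9$ for elastic reconfiguration costs when $n\ge3$.

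*Keywords:* matchings; reconfiguration costs; approximation algorithms; online algorithms

## 1. Introduction

A system that assigns resources to demands often has to revise its assignment when profits change, and each revision has a price. A wireless base station, for instance, must announce every channel that it moves to another terminal. It is therefore natural to ask for the best assignment that can be reached from the current one with at most $k$ changes.

Berger et al. (2016) study this question as the *$k$-constrained bipartite matching problem*. Their main result (their Theorem 1) is a fast $\lfloor k/2\rfloor/k$-approximation for complete bipartite graphs with nonnegative weights. The algorithm modifies the weights, selects a best matching of at most $k/2$ edges, and uses it to decide which part of the current assignment to reoptimize. This paper gives a simpler explanation of why the algorithm works.

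### 1.1. Related Work

The closest work is Berger et al. (2016), part of which appeared in the extended abstract of Berger et al. (2010). We know of no analysis of the algorithm by other authors, and we compare our proof with the journal version. That proof assembles an auxiliary perfect matching from four edge sets and then establishes four claims. Claim 1 converts the weight of the auxiliary matching into a modified weight. Claim 2 shows that the edges used to complete it have nonnegative modified weight in total. This requires counting those edges and examining how they meet the initial matching. Claims 3 and 4 make the comparison with the optimum.

Improving a given solution by a limited change is also known as incremental optimization (Şeref et al. 2009), and the minimization version of our problem is the second-stage recoverable assignment problem of Fischer et al. (2020). Charging an inserted edge for the two matching edges next to it is a standard device in local improvement algorithms for weighted matching (see, e.g., Pettie and Sanders 2004). Our union bound is an instance of this device.

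### 1.2. Our Contribution and Organization

We fix notation in §2 and prove the theorem in §3. The observation behind the proof is that the selected edges, together with the initial edges that they leave untouched, already carry enough weight. One therefore never needs to examine how they are completed to a perfect matching. This removes the four-part construction and Claims 1 and 2. The comparison with the optimum is due to Berger et al. (2016), and we include its short proof. The only outside result we use is the Hungarian method, which enters only in the running time. Its textbook form gives the bound $O(kn^2)$.

The union bound also suggests a simpler weight rule, which we treat at the end of §3. Its guarantee counts in full the initial edges that the optimum retains. In §§4 and 5 we deduce the competitive ratios $\lfloor k/2\rfloor/n$ and, for $n\ge 3$, $1/9$. We do not revisit the impossibility results or the experiments of Berger et al. (2016).

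## 2. The Model

Let $K_{n,n}$ have vertex classes $\{u_1,\dots,u_n\}$ and $\{v_1,\dots,v_n\}$, and let the edge $u_iv_j$ have weight $w_{ij}\ge0$. The initial matching is $M^0=\{u_iv_i: 1\le i\le n\}$, and we call its edges *old*. A perfect matching is *feasible* if it contains at least $n-k$ old edges. An *$\alpha$-approximation* is a polynomial time algorithm that returns a feasible matching $M$ with $w(M)\ge\alpha\, w(P)$ for every feasible $P$.

We assume $1\le k\le n$. The other cases are trivial: for $k=0$ only $M^0$ is feasible, and for $k>n$ the algorithm fixes no edge and returns an unconstrained optimum. We write
$$l=\lfloor k/2\rfloor,\qquad D=w(M^0),\qquad s(N)=\sum_{u_iv_j\in N}(w_{ii}+w_{jj})\quad\text{for a matching }N.$$

Running times count arithmetic operations. For arbitrary real weights on $K_{n,n}$ and $1\le r\le n$, the Hungarian method with successive shortest paths finds a maximum weight matching of each cardinality $1,\dots,r$ in total time $O(rn^2)$ (Edmonds and Karp 1972; Schrijver 2003, §17.2).

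## 3. Budget-Constrained Matchings

The following is Algorithm 1 of Berger et al. (2016), with its loops written as single steps. Ties in Steps 2 and 4 may be broken arbitrarily.

**Algorithm 1**

1. Set $w'_{ij}=w_{ij}+D/k-(w_{ii}+w_{jj})/2$ for all $i,j$.
2. Among the matchings with at most $l$ edges, find one, $M_1$, that maximizes $w'$.
3. Let $K$ be the set of old edges that share no vertex with $M_1$. Fix the first $n-k$ edges of $K$.
4. Among the perfect matchings containing the fixed edges, return one, $M$, that maximizes $w$.

**Theorem 1.** *For nonnegative weights on $K_{n,n}$ and $1\le k\le n$, Algorithm 1 returns a feasible matching of weight at least $\lfloor k/2\rfloor/k$ times the optimum. It can be implemented in time $O(kn^2)$, and hence in time $O(kn^3)$.*

**Proof.** The matching $M_1$ covers at most $k$ vertices, so $|K|\ge n-k$ and $M$ is feasible. Since the graph is complete, $M_1\cup K$ extends to a perfect matching, which is a candidate in Step 4. Moreover, every old edge outside $K$ is counted at least once in $s(M_1)$. As the weights are nonnegative,
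$$w(M)\ge w(M_1)+w(K)\qquad\text{and}\qquad w(K)\ge D-s(M_1).\tag{1}$$

Let $P$ be feasible, and delete $n-k$ of its old edges to obtain a matching $Q$ with $k$ edges. Then $Q$ covers exactly the endpoints of the other $k$ edges of $M^0$, so
$$D-s(Q)/2=w(P\setminus Q).\tag{2}$$
We now have
$$w(M)\;\ge\; w(M_1)+\frac{D-s(M_1)}{2}\;\ge\; w'(M_1)\;\ge\;\frac lk\,w'(Q)\;=\;\frac lk\,w(P).\tag{3}$$
The first inequality follows from (1) and $w(K)\ge w(K)/2$. The second follows from the definition of $w'$ and $|M_1|\le k/2$. The third holds because the $l$ edges of $Q$ with largest $w'$ are a candidate in Step 2. Finally, $w'(Q)=w(Q)+D-s(Q)/2=w(P)$ by (2).

The Hungarian method performs Step 2 in time $O(kn^2)$. Step 4 is an assignment problem on $K_{k,k}$ and takes time $O(k^3)$. The other steps take time $O(n^2)$. □

The first inequality in (3) discards half of $w(K)$, only to fit the definition of $w'$. If we are free to change the algorithm, we can maximize the lower bound given by (1) directly. This removes both the shift $D/k$ and the factor $1/2$ from the weight rule.

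**Theorem 2.** *Under the assumptions of Theorem 1, run Algorithm 1 with $g_{ij}=w_{ij}-w_{ii}-w_{jj}$ in place of $w'_{ij}$. In time $O(kn^2)$ it returns a feasible matching $M$ such that, for every feasible $P$,*
$$w(M)\ge w(P\cap M^0)+\frac{\lfloor k/2\rfloor}{k}\,w(P\setminus M^0).$$

**Proof.** Feasibility, the running time, and (1) do not depend on the weights used in Step 2. Put $Q=P\setminus M^0$. It covers exactly the endpoints of $M^0\setminus P$, so it satisfies (2). Pad the list of its $g$-weights with zeros to length $k$. The $l$ largest entries give a candidate in Step 2, so $g(M_1)\ge(l/k)\,g(Q)$. Using (1), then $l/k\le1/2$ and (2), we obtain
$$w(M)\ge D+g(M_1)\ge D+\frac lk\bigl(w(Q)-s(Q)\bigr)\ge w(P\setminus Q)+\frac lk\,w(Q).\qquad\square$$

## 4. Online Budget-Constrained Matching Problems

In the online problem, nonnegative weight functions $w^1,\dots,w^T$ on $K_{n,n}$ arrive one at a time. After seeing $w^t$, we must choose a perfect matching $M^t$ with $|M^t\cap M^{t-1}|\ge n-k$, and we earn $w^t(M^t)$. An algorithm is *$\alpha$-competitive* if it always earns at least $\alpha$ times as much as the best sequence chosen in hindsight.

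Berger et al. (2016, Theorem 2 and Corollary 1) introduce a second algorithm to obtain the ratio $l/n$. They then take the better of the two outputs in order to keep the guarantee of Theorem 1 as well. The chain (3) shows that Algorithm 1 alone has both properties.

**Corollary 1.** *Under the assumptions of Theorem 1, the output of Algorithm 1 satisfies $w(M)\ge(l/n)\,w(P)$ for every perfect matching $P$, feasible or not. Hence running Algorithm 1 in each time slot $t$, with initial matching $M^{t-1}$, is $\lfloor k/2\rfloor/n$-competitive.*

**Proof.** Since $s(P)=2D$, we have $w'(P)=w(P)+(n/k-1)D\ge w(P)$. The $l$ edges of $P$ with largest $w'$ are a candidate in Step 2. Together with the first two inequalities in (3), this gives
$$w(M)\ge w'(M_1)\ge \frac ln\,w'(P)\ge\frac ln\,w(P).$$
Apply this in each slot to the matching of the off-line optimum, and sum over the slots. □

## 5. Online Matchings with Elastic Reconfiguration Costs

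In the elastic model, any perfect matching may be chosen in slot $t$. For a parameter $\kappa\in[0,1]$, it earns the *net weight*
$$w^t(M^t)\left(\kappa+(1-\kappa)\frac{|M^t\cap M^{t-1}|}{n}\right).$$
The online algorithm of Berger et al. (2016) runs Algorithm 1 for $k=1,\dots,n$ and keeps the output of largest net weight. The following is the algorithmic part of their Theorem 4. We use their choice of $k$, and a factorization replaces their case analysis modulo $3$.

**Corollary 2.** *For nonnegative weights on $K_{n,n}$ with $n\ge3$, and for every $\kappa\in[0,1]$, this algorithm is $1/9$-competitive and takes time $O(n^4)$ per slot.*

**Proof.** Fix a slot, and let $W$ be the maximum weight of a perfect matching in that slot. No matching earns more than $W$. Put $q=\lfloor n/3\rfloor$ and consider the run with $k=2q$. Its output has weight at least $qW/n$ by Corollary 1, and the factor multiplying this weight is at least $(n-2q)/n$. Since $3q\le n\le 3q+2\le 6q$,
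$$9q(n-2q)-n^2=(n-3q)(6q-n)\ge0.$$
The net weight is therefore at least $W/9$, and summing over the slots gives the ratio. The time bound follows by summing $O(kn^2)$ over $k\le n$. □

## 6. Conclusions

The guarantee of Berger et al. (2016) rests on two elementary facts. An inserted edge displaces at most two old edges, and the largest $l$ of $k$ numbers sum to at least $l/k$ times the total. The first fact shows directly that the modified weight of the selected edges is a lower bound on the true weight of the output. Applying the second to $k$ edges gives the approximation ratio, and applying it to $n$ edges gives both online guarantees.

## References

Berger A, Gross J, Harks T (2010) The $k$-constrained bipartite matching problem: Approximation algorithms and applications to wireless networks. *Proc. IEEE INFOCOM 2010*, 2043–2051.

Berger A, Gross J, Harks T, Tenbusch S (2016) Constrained resource assignments: Fast algorithms and applications in wireless networks. *Management Sci.* 62(7):2070–2089. Published online 2015, doi:10.1287/mnsc.2015.2221.

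Edmonds J, Karp RM (1972) Theoretical improvements in algorithmic efficiency for network flow problems. *J. ACM* 19(2):248–264.

Fischer D, Hartmann TA, Lendl S, Woeginger GJ (2020) An investigation of the recoverable robust assignment problem. arXiv:2010.11456.

Pettie S, Sanders P (2004) A simpler linear time $2/3-\epsilon$ approximation for maximum weight matching. *Inform. Processing Lett.* 91(6):271–276.

Schrijver A (2003) *Combinatorial Optimization: Polyhedra and Efficiency* (Springer, Berlin).

Şeref O, Ahuja RK, Orlin JB (2009) Incremental network optimization: Theory and algorithms. *Oper. Res.* 57(3):586–594.
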